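# Lie Brackets in Place of Inward Pointing: the Lavrentieff Phenomenon and Lipschitz Regularity for Control-Affine Systems of Step Two under Smooth State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For state constrained systems with drift, the Lavrentieff phenomenon is usually excluded through an inward pointing condition and the normality of the maximum principle. We dispense with both for control-affine systems with unrestricted controls whose controlled vector fields, together with their first Lie brackets, span $\mathbb R^n$. Let the drift be locally Lipschitz, let the state constraint have a $C^2$ boundary and let $2\le p<\infty$. Then every viable trajectory with an $L^p$ control can be approximated, with the same end points, by viable trajectories with bounded controls. Hence there is no Lavrentieff phenomenon for Lagrangians of growth $p$, whatever the end points constraint. For linearly independent fields and $2\le p<3$, the bracket condition is also necessary for this to hold for all drifts and constraints. For $C^2$ drifts and strongly convex $C^1$ Lagrangians with quadratic bounds, we prove that minimizers avoiding the characteristic points of the boundary are Lipschitz, although they may be strictly abnormal. A minimizer starting at a characteristic point need not be Lipschitz.

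## 1. Introduction

We study the control-affine system

$$x'(t)=f_0(t,x(t))+\sum_{i=1}^m u_i(t)f_i(x(t)),\qquad u(t)\in\mathbb R^m\quad\text{for a.e. }t\in[0,1],\tag{1.1}$$

subject to the state constraint

$$x(t)\in K\quad\text{for all }t\in[0,1],\tag{1.2}$$

where $K\subset\mathbb R^n$ is closed and has a $C^2$ boundary. A trajectory/control pair $(x,u)$ with $u\in L^1$ is *viable* if it satisfies (1.1) and (1.2). Given a closed set $K_1\subset\mathbb R^n\times\mathbb R^n$, the Bolza problem is to minimize

$$\varphi(x(0),x(1))+\int_0^1L(t,x(t),u(t))\,dt\tag{1.3}$$

over viable pairs with $(x(0),x(1))\in K_1$. When $L$ grows like $|u|^p$, the natural controls are those of $L^p$. The *Lavrentieff phenomenon* occurs if the infimum increases when only Lipschitz trajectories are admitted.

Frankowska and Tonon [7] exclude this phenomenon for general nonlinear systems with a free terminal point. Their argument has three steps. An inward pointing condition produces inward pointing solutions of a linearized system. These force the maximum principle to be normal. Normality and superlinear growth then bound the optimal velocity.

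Each step meets an obstacle for (1.1). Call $x\in\partial K$ *characteristic* if $f_1(x),\dots,f_m(x)$ are all tangent to $\partial K$, and denote by $\Sigma$ the set of such points. At these points the linearized system has no inward control direction. They are often unavoidable. For a unicycle, they occur whenever the heading is parallel to a wall. For two independent fields in $\mathbb R^3$, they occur on every boundary diffeomorphic to a sphere, since the sphere carries no line field. Even if $\Sigma=\emptyset$, normality may fail once both end points are fixed (Example 6.4). Finally, the minimizers may fail to be Lipschitz (Example 6.5).

It is therefore natural to ask which systems are free of the Lavrentieff phenomenon for *all* smooth state constraints and *all* end points constraints, with no qualification. Set

$$D_2(x):=\operatorname{span}\{f_i(x),\,[f_i,f_j](x)\mid 1\le i,j\le m\},$$

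and say that the system has *step two* if $D_2(x)=\mathbb R^n$ everywhere. We prove the following.

1. If the system has step two, the drift is locally Lipschitz in $(t,x)$ and $2\le p<\infty$, then bounded viable controls are $L^p$-dense among viable controls with the same end points. So the Lavrentieff phenomenon does not occur for Lagrangians of growth $p$ (Theorem 4.1 and Corollary 4.2). The drift may point out of $K$ on $\Sigma$, and neither convexity nor existence of minimizers is needed.

2. For linearly independent $f_1,\dots,f_m$ and $2\le p<3$, in particular for quadratic growth, step two is *necessary and sufficient* for the absence of the phenomenon for all such data. For $1\le p<2$ the corresponding condition is $m=n$ (Theorem 6.1).

3. Suppose the system has step two, the drift is $C^2$, and $L$ is $C^1$ and strongly convex in $u$ with quadratic bounds. Then optimal controls are bounded near every time at which the state is not characteristic, whether or not the minimizer is normal. Near every time of $(0,1)$ they belong to all $L^q$, $q<\infty$ (Theorem 5.1).

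These results do not contain those of [7], which allow control constraints, general dynamics and nonsmooth sets $K$. Example 6.3 shows that the first one fails at a corner. We leave open the necessary and sufficient condition for $p\ge3$, and the boundedness of optimal controls at characteristic contacts in $(0,1)$.

We now review the closest earlier work. Inward pointing conditions go back to Soner [14]. They were used for normality in [3] and for Lipschitz regularity in [4], [6], [7]. For control-affine systems without state constraints, Sarychev and Torres [13] bound the optimal controls that are not abnormal. Other infimum gaps are related to abnormality in [8] and, through Lie brackets, in [12]. Time reparametrization preserves any state constraint and gives no-gap theorems in the calculus of variations [2], [10], but it does not preserve a drift.

Colombo, Khalil and Rampazzo [5] introduced an inward pointing condition involving a Lie bracket, and used rotating controls to construct neighboring feasible trajectories. They treat driftless systems under an additional curvature-type assumption. The idea of entering $K$ by rotating the control appears there. Without state constraints, Agrachev and Lee [1] proved continuity of quadratic optimal costs with drift up to step three. By contrast, under a state constraint step three already allows a Lavrentieff gap (Example 6.2). A related distinction between steps two and three is known for the geometry of smooth domains in Carnot groups [11].

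From [7, Theorem 5.2] we take the scheme of joining a forward and a backward inward pointing trajectory at a time of controllability. Our inward pointing trajectories, however, are allowed to *jump*. A jump of size $\eta^2$ in a direction of $D_2$ is realized in time $\eta$ by small loops lying on one side of the boundary, at a cost of order $\eta$. This is too expensive to give normality. It suffices for density, and it exactly compensates the second order error of a variation, which gives the regularity theorem.

Section 2 contains preliminaries. Section 3 states the existence of inward pointing families, whose construction is postponed to Section 7. Sections 4 and 5 apply them to the Lavrentieff phenomenon and to regularity. Section 6 contains the converse theorem and the examples.

## 2. Notations and Preliminaries

We denote by $B$ the closed unit ball, by $\|\cdot\|_p$ the $L^p$ norm and by $u_I$ the mean of $u$ on an interval $I$. The following is assumed throughout.

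**Assumption (A):**

i) $f_1,\dots,f_m$ are of class $C^2$, with $m\ge1$;

ii) $f_0$ is measurable in $t$ and, on each ball, bounded and Lipschitz in $x$ uniformly in $t$;

iii) $K=\{h\le0\}$, where $h\in C^2(\mathbb R^n)$ and $\nabla h\ne0$ on $\{h=0\}$.

Let $G(x)$ be the matrix with columns $f_1(x),\dots,f_m(x)$, and set

$$a(x):=G(x)^*\nabla h(x),\qquad [f_i,f_j]:=Df_j\,f_i-Df_i\,f_j.$$

Thus $\Sigma=\{x\in\partial K\mid a(x)=0\}$. The interior $\operatorname{Int}C_K(x)$ of the tangent cone is $\{w\mid\langle\nabla h(x),w\rangle<0\}$ if $x\in\partial K$, and $\mathbb R^n$ if $x\in\operatorname{Int}K$. We use two bracket conditions, the second of which implies the first:

**(B)** for every $x\in\partial K$, some vector of $D_2(x)$ is not tangent to $\partial K$;

**(S)** $D_2(x)=\mathbb R^n$ for every $x\in K$.

For a control $u$ and an interval $I$, put

$$\lambda(I):=\int_I(1+|u|)\,dt.$$

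If $t$ is a Lebesgue point of $u$, then $\lambda([t-\eta,t+\eta])=O(\eta)$.

In each construction the trajectories stay in a fixed ball. We may therefore treat $f_0(t,\cdot)$, $f_i$, $Df_i$ and $\nabla h$ as bounded and Lipschitz. The constants $c,C>0$ may change from line to line. All assumptions are invariant under time reversal.

Let $y,z$ be trajectories with the same control on $[s,t]$, let $\Delta=z-y$, and suppose $\lambda([s,t])\le1$. Gronwall's lemma gives

$$|\Delta(t)-\Delta(s)|+\big|\langle\nabla h(y(t)),\Delta(t)\rangle-\langle\nabla h(y(s)),\Delta(s)\rangle\big|\le C\lambda([s,t])\,|\Delta(s)|.\tag{2.1}$$

The next lemma compares trajectories with different controls.

**Lemma 2.1.** *Let $y,z$ be trajectories on $[s,t]$ with controls $u$ and $u+v$, and let $\Delta=z-y$. Set*

$$V(r)=\int_s^rv,\qquad S_{ij}(r)=\frac12\int_s^r(V_iv_j-V_jv_i),$$

*and let $\delta=|\Delta(s)|$, $\rho=\max_{[s,t]}|V|$, $\lambda=\lambda([s,t])$, $\ell=\lambda+\int_s^t|v|$. Define*

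$$\Phi(t):=\Delta(s)+G(y(s))V(t)+\sum_{i<j}S_{ij}(t)\,[f_i,f_j](y(s)).$$

*If $\ell\le1$, then*

$$|\Delta(t)-\Phi(t)|+\big|h(z(t))-h(y(t))-\langle\nabla h(y(s)),\Phi(t)\rangle\big|\le C\big(\rho(\lambda+\rho+\ell^2)+\delta(\ell+\delta)\big).$$

*Proof.* The function $Z=\Delta-G(y)V$ satisfies

$$Z'=\Big[f_0(r,z)-f_0(r,y)+(G(z)-G(y))u-(DG(y)y')V\Big]+(G(z)-G(y))v.$$

Hence $|Z'|\le C(|Z|+\rho)(1+|u|+|v|)$. By Gronwall's lemma, $|Z|\le C(\delta+\rho\ell)$ and $|\Delta|\le C(\delta+\rho)$. The integral of the term in square brackets is therefore $O((\delta+\rho)\lambda)$.

Since $z=y+G(y)V+Z$, $|y-y(s)|\le C\lambda$ and $\rho\le\ell$, we have

$$f_j(z)-f_j(y)=\sum_iV_i\,(Df_j\,f_i)(y(s))+O(\delta+\rho\ell).$$

Multiply by $v_j$, sum over $j$ and integrate, using $\int_s^t V_iv_j=\frac12V_i(t)V_j(t)+S_{ij}(t)$. As $(G(y(t))-G(y(s)))V(t)=O(\rho\lambda)$, we obtain the bound on $\Delta-\Phi$. The other bound follows from

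$$h(z(t))-h(y(t))=\langle\nabla h(y(s)),\Delta(t)\rangle+O(\lambda|\Delta(t)|+|\Delta(t)|^2).\qquad\square$$

**Lemma 2.2.** *Let $x,y$ be trajectories on $I=[s,t]$ with controls $u$ and $u_I$, and let $y(s)=x(s)$. If $\lambda(I)\le1$, then $|y(t)-x(t)|\le C\lambda(I)^2$. If moreover $x$ is viable and $f_0$ is locally Lipschitz in $(t,x)$, then $h(y(r))\le C\lambda(I)^2$ for all $r\in I$.*

*Proof.* Both $x(t)$ and $y(t)$ equal

$$x(s)+\int_If_0(r,x(s))\,dr+G(x(s))\int_Iu+O(\lambda(I)^2).$$

If $f_0$ is Lipschitz in $(t,x)$, then $h\circ y$ differs from an affine function by $O(\lambda(I)^2)$. It is at most $C\lambda(I)^2$ at both ends of $I$, which proves the last claim. $\square$

## 3. Existence of Inward Pointing Families

In this section $(x,u)$ is a viable pair. Lemma 3.1 and Proposition 3.3 are proved in Section 7. The lemma says that an inward deviation from $x$ can jump in any direction of $D_2$ without violating the state constraint.

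**Lemma 3.1.** *Let $t_*\in(0,1)$ be a Lebesgue point of $u$, let $W\subset\operatorname{Int}C_K(x(t_*))$ be compact and convex, and let $\gamma>0$. There exist $M,\eta_0>0$ with the following property. For $0<\eta\le\eta_0$ and $w^-,w^+\in W$ with $w^+-w^-\in D_2(x(t_*))$, there is a function $v=v[w^-,w^+]$ on $[t_*,t_*+\eta]$ such that:*

i) *$|v|\le M$, and $v$ depends continuously on $(w^-,w^+)$ in $L^\infty$;*

ii) *the trajectory $z=z[w^-,w^+]$ with control $u+v$ and $z(t_*)=x(t_*)+\eta^2w^-$ stays in $\operatorname{Int}K$;*

iii) *$|z(t_*+\eta)-x(t_*+\eta)-\eta^2w^+|\le\gamma\eta^2$.*

**Remark 3.2.** If $D_2(x(t_*))=\mathbb R^n$, the jump can be made exact, in a way that is stable under perturbations. Let $W_0\subset\operatorname{Int}C_K(x(t_*))$ be compact. Choose $\gamma$ so small that $W=\operatorname{co}W_0+2\gamma B$ lies in the same open cone. For $w^\pm\in W_0$ and $w\in w^++2\gamma B$, define

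$$E(w):=\eta^{-2}\big(z[w^-,w](t_*+\eta)-x(t_*+\eta)\big)-w^+.$$

Then $|E(w)-(w-w^+)|\le\gamma$. If $\tilde E$ is continuous and $|\tilde E-E|\le\gamma$, the map $w\mapsto w-\tilde E(w)$ sends $w^++2\gamma B$ into itself. By Brouwer's theorem, $\tilde E$ has a zero.

We say that a time $s$ is *admissible* for $(x,u)$ if

$$x(s)\notin\Sigma,\qquad\text{or}\qquad u\in L^2\text{ and }f_0\text{ is locally Lipschitz in }(t,x).\tag{3.1}$$

**Proposition 3.3.** *Assume (B). Let $0\le s_0<s_1\le1$, with $s_0$ admissible. For small $\eta>0$ define $\tau=\tau(\eta)$ by $\lambda([s_0,s_0+\tau])=\eta$. There exist $c,C>0$, Lebesgue points $s_0<t_1<\dots<t_N<s_1$ of $u$ and, for all small $\eta$, pairs $(x_\eta,u_\eta)$ on $[s_0,s_1]$ with $x_\eta(s_0)=x(s_0)$ such that:*

i) *$x_\eta((s_0,s_1])\subset\operatorname{Int}K$. If $x(s_0)\notin\Sigma$, then $h(x_\eta(t))\le-c_\eta(t-s_0)$ on $[s_0,s_0+\tau]$ for some $c_\eta>0$.*

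ii) *$|u_\eta|\le C\eta/\tau$ on $I_0=[s_0,s_0+\tau]$, $|u_\eta-u|\le C$ on each $I_k=[t_k,t_k+\eta]$, and $u_\eta=u$ elsewhere.*

iii) *For $t\notin I_0\cup\dots\cup I_N$ we have $|x_\eta(t)-x(t)|\le C\eta^2$ and*

$$\langle\nabla h(x(t)),x_\eta(t)-x(t)\rangle\le-c\eta^2\quad\text{whenever }h(x(t))\ge-c.$$

We call $(x_\eta,u_\eta)$ a *forward family*. If $s_1$ is admissible, time reversal gives a *backward family*, with $x_\eta(s_1)=x(s_1)$.

By ii) and Gronwall's lemma, $\|x_\eta-x\|_\infty\le C\eta$. If $u\in L^p$ with $p<\infty$, Hölder's inequality gives $\|u_\eta\|_{L^p(I_0)}\le C\|1+|u|\|_{L^p(I_0)}$. Consequently

$$\|x_\eta-x\|_\infty+\|u_\eta-u\|_p\to0\quad\text{as }\eta\to0.\tag{3.2}$$

## 4. Non Occurrence of the Lavrentieff Phenomenon

**Theorem 4.1.** *Assume (B). Let $1\le p<\infty$, let $(x,u)$ be viable with $u\in L^p$, and let $\varepsilon>0$.*

a) *If the time $0$ is admissible, there is a viable pair $(\hat x,\hat u)$ with $\hat x(0)=x(0)$ and*

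$$\hat u\in L^\infty,\qquad\hat x((0,1))\subset\operatorname{Int}K,\qquad\|\hat x-x\|_\infty+\|\hat u-u\|_p<\varepsilon.\tag{4.1}$$

b) *If $0$ and $1$ are admissible and $D_2(x(t))=\mathbb R^n$ for at least one $t$, we may also require $\hat x(1)=x(1)$.*

c) *If, in case b), $x(0),x(1)\notin\Sigma$, then $(\hat x(0),\hat x(1))$ may be prescribed arbitrarily in a neighborhood of $(x(0),x(1))$ in $K\times K$.*

*Proof.* Let $u^k=u\,\mathbf 1_{\{|u|\le k\}}$, so that $u^k\to u$ in $L^p$.

a) Take a forward family on $[0,1]$, and fix $\eta$ so small that the quantity in (3.2) is below $\varepsilon/2$. Use the control $u_\eta$ on $[0,\tau]$ and $u_\eta-u+u^k$ on $[\tau,1]$. This control is bounded. Its trajectory equals $x_\eta$ on $[0,\tau]$ and converges uniformly to $x_\eta$ as $k\to\infty$. Since $x_\eta([\tau,1])$ is a compact subset of $\operatorname{Int}K$, (4.1) holds for large $k$.

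b) The condition $D_2=\mathbb R^n$ is open, so it holds at $x(t_*)$ for some Lebesgue point $t_*\in(0,1)$. Take a forward family $x^-_\eta$ on $[0,t_*]$ and a backward family $x_\eta^+$ on $[t_*,1]$, and set

$$w^-=\frac{x_\eta^-(t_*)-x(t_*)}{\eta^2},\qquad w^+=\frac{x^+_\eta(t_*+\eta)-x(t_*+\eta)}{\eta^2}.$$

By Proposition 3.3 iii) and (2.1), for small $\eta$ these vectors lie in a compact set $W_0\subset\operatorname{Int}C_K(x(t_*))$ independent of $\eta$. On $[t_*,t_*+\eta]$ consider the controls $u+v[w^-,w]$ of Remark 3.2. They differ from $u$ by at most $M\eta^{1/p}$ in $L^p$. Fix $\eta$ so small that the three pieces together are within $\varepsilon/2$ of $(x,u)$, for every $w$.

Now add $u^k-u$ to the three controls, except on the two intervals $I_0$ adjacent to $0$ and $1$. All controls are then bounded. Solve (1.1) forward from $x(0)$ on $[0,t_*+\eta]$, and backward from $x(1)$ on $[t_*+\eta,1]$. Let $\eta^2E_k(w)$ be the difference between the forward and the backward solution at $t_*+\eta$.

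As $k\to\infty$, the pieces converge uniformly to the previous ones, uniformly in $w$. So for large $k$ they stay in $\operatorname{Int}K$ on $(0,1)$, and $|E_k-E|\le\gamma$. By Remark 3.2, $E_k$ has a zero. It gives the required pair.

c) Repeat the last step with end points $y_0,y_1\in K$ close to $x(0),x(1)$. Only the constraint on the two end intervals needs a new argument. On $[0,\tau]$ the control is bounded, so the trajectory $z$ issued from $y_0$ satisfies

$$|(h\circ z-h\circ x_\eta^-)'|\le C_\eta|y_0-x(0)|.$$

By Proposition 3.3 i), $h(z(t))\le h(y_0)-c_\eta t/2$ when $y_0$ is close to $x(0)$. The other end is symmetric. $\square$

For the cost we need only a growth condition.

**Assumption (L$_p$):** $\varphi$ is continuous, $L$ is measurable in $t$ and continuous in $(x,u)$, and for every $R$ there are $\omega_R\in L^1$ and $C_R$ with $|L(t,x,u)|\le\omega_R(t)+C_R|u|^p$ for $|x|\le R$.

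**Corollary 4.2.** *Let $1\le p<\infty$. Assume (S), (L$_p$) and one of the following:*

i) *$p\ge2$ and $f_0$ is locally Lipschitz in $(t,x)$;*

ii) *no pair in $K_1$ has a component in $\Sigma$.*

*Then the infimum of (1.3) over controls in $L^p$ equals its infimum over bounded controls, whose trajectories are Lipschitz.*

*If $K_1=Q_0\times\mathbb R^n$, then (S) may be weakened to (B), and ii) to $Q_0\cap\Sigma=\emptyset$.*

*Proof.* Under (L$_p$) the cost is continuous on $C([0,1];\mathbb R^n)\times L^p$. Apply Theorem 4.1 b), or a) if the terminal point is free. $\square$

**Remark 4.3.** If also $L\ge c|u|^p-\omega(t)$ with $\omega\in L^1$, then every pair of finite cost has $u\in L^p$. The corollary then concerns the infimum over all viable pairs.

Under (S) and (L$_p$), Theorem 4.1 c) also shows that the least cost of joining $y_0$ to $y_1$ within $K$ by $L^p$ controls is upper semicontinuous at every point of $(K\setminus\Sigma)^2$.

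## 5. Lipschitz Regularity without Normality

**Assumption (R):** $f_0$ is $C^2$ and $L$ is $C^1$. For every $R$ there are $c,C>0$ such that, for $|x|\le R$, the function $u\mapsto L(t,x,u)-c|u|^2$ is convex and

$$|L|+|L_t|+|L_x|\le C(1+|u|^2).$$

By convexity it follows that, for $|x|\le R$,

$$L\ge-C,\qquad|L_u|\le C(1+|u|),\qquad\langle L_u,u\rangle\ge c|u|^2-C|u|.\tag{5.1}$$

**Theorem 5.1.** *Assume (S) and (R). Let $(x,u)$, with $u\in L^2$, be a strong local minimizer of (1.3), for arbitrary $\varphi$ and $K_1$.*

a) *The control $u$ is essentially bounded near every $t_0\in[0,1]$ with $x(t_0)\notin\Sigma$. In particular, if $x$ does not meet $\Sigma$, then $x$ is Lipschitz on $[0,1]$.*

b) *For every $t_0\in(0,1)$ there is $c>0$ such that $\exp(c\sqrt{|u|})$ is integrable near $t_0$.*

In the proof, the role of a normal multiplier is played by an exact penalty of square root type.

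**Proposition 5.2.** *Under the assumptions of Theorem 5.1, let $t_0\in(0,1)$, or let $t_0=0$ and $x(0)\notin\Sigma$. There are a neighborhood $J=[\alpha,\beta]$ of $t_0$ in $[0,1]$ and $C>0$ such that, for every $\alpha'\in[\alpha,\beta)$ with $\alpha'>0$, the following holds for some $\eta_0>0$.*

*Let $\|\tilde u-u\|_{L^2(J)}\le1$ and $\tilde u=u$ on $[\alpha,\alpha']$. Let $\tilde x$ be the trajectory of $\tilde u$ with $\tilde x(\alpha)=x(\alpha)$. If $0<\eta\le\eta_0$ and*

$$\max_Jh(\tilde x)\le\eta^2,\qquad|\tilde x(\beta)-x(\beta)|\le\eta^2,$$

*then*

$$\int_JL(t,\tilde x,\tilde u)\,dt\ge\int_JL(t,x,u)\,dt-C\eta.$$

*Proof.* Every time is admissible, by (R).

CASE 1: $t_0>0$. Pick a Lebesgue point $s_0\in(0,t_0)$ and a forward family $(x_\theta,u_\theta)$ on $[s_0,t_0]$, whose parameter we now call $\theta$. Then choose

$$t_N<\alpha<t_0<\beta<t_*<s_1<1,$$

where $t_*$ and $s_1$ are Lebesgue points. Extend $\tilde u$ by $u$ on $[\beta,t_*]$, and extend $\tilde x$ accordingly. If $t_*-\alpha$ is small, then $\int_\alpha^{t_*}(1+|\tilde u|)$ is small, uniformly in $\tilde u$.

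Let $\theta=\Lambda\eta$, with $\Lambda$ to be chosen. Let $z$ coincide with $x_\theta$ on $[s_0,\alpha]$ and follow the control $\tilde u$ on $[\alpha,t_*]$. By (2.1), $|z-\tilde x|\le C\theta^2$ on $[\alpha,t_*]$. If $x(t_0)\in\operatorname{Int}K$, then $z$ stays in $\operatorname{Int}K$ on this interval when $t_*-\alpha$ and $\eta$ are small. If $x(t_0)\in\partial K$ and $t_*-\alpha$ is small enough, Proposition 3.3 iii) and (2.1) give

$$\langle\nabla h(\tilde x),z-\tilde x\rangle\le-c\theta^2/2\quad\text{on }[\alpha,t_*].$$

Moreover, $h(\tilde x)\le C\eta^2$ on $[\alpha,t_*]$ and $|\tilde x(t_*)-x(t_*)|\le C\eta^2$. Fix $\Lambda$ large. For small $\eta$, the trajectory $z$ is then viable, and $\theta^{-2}(z(t_*)-x(t_*))$ lies in a fixed compact subset of $\operatorname{Int}C_K(x(t_*))$.

Take a backward family on $[t_*,s_1]$, with the same parameter $\theta$. By Remark 3.2 we can join $z$ to it exactly on $[t_*,t_*+\theta]$. We obtain a viable pair that equals $(x,u)$ outside $[s_0,s_1]$. If $J$ and $\eta$ are small, its trajectory lies in the neighborhood in which $(x,u)$ is optimal.

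It remains to estimate its cost.

- On the two intervals of type $I_0$, the control is bounded independently of $\theta$, because $s_0$ and $s_1$ are Lebesgue points. Since $L\ge-C$, the cost there increases by at most $C\theta$.
- On each jump interval $I$, the control changes by a bounded amount and $\lambda(I)\le C\theta$. By (5.1) this costs at most $C\theta$.
- The state differs from $\tilde x$ on $J$, and from $x$ elsewhere, by at most $C\theta$. By the bound on $L_x$ this also costs at most $C\theta$.

The optimality of $(x,u)$ now gives the claim.

CASE 2: $t_0=0$. Take $\alpha=0$. If $x(0)\in\operatorname{Int}K$, argue as above with $z=\tilde x$. Otherwise let $a_*=a(x(0))\neq0$, and replace the forward family by the control $u-\theta^2a_*/\alpha'$ on $[0,\alpha']$. In Lemma 2.1 we then have $S_{ij}=0$ and $\rho=|a_*|\theta^2t/\alpha'$, and the error is at most $C\rho(\lambda+\rho)$.

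Hence, for small $\beta$ and $\theta$, this trajectory is viable. At time $\alpha'$ it satisfies the inequalities of Proposition 3.3 iii), with constants independent of $\alpha'$. Its additional cost is at most $C(\alpha')\theta^2$, which is at most $\theta$ for small $\theta$. The rest of the proof is unchanged, starting from $\alpha'$. $\square$

*Proof of Theorem 5.1.* a) By time reversal we may assume $t_0<1$. Let $J$ be as in Proposition 5.2; its proof allows $J$ to be taken arbitrarily small. Put

$$Z=\{t\in J\mid h(x(t))=0\},\qquad\nu(t)=\nabla h(x(t)),\qquad P(t)=L_u(t,x(t),u(t)).$$

For $v\in L^2(J)$ let $y_v$ solve

$$y'=A(t)y+G(x(t))v,\quad y(\alpha)=0,\qquad A:=D_xf_0(t,x)+\sum_iu_iDf_i(x).$$

Let $\mathcal V$ be the linear space of all $v\in L^2(J)$ that vanish near $\alpha$ and for which $\langle\nu,y_v\rangle$ vanishes near $Z$.

*Step 1.* We claim that

$$\Big|\int_J\langle P,v\rangle\,dt\Big|\le C\|v\|_1\qquad\text{for all }v\in\mathcal V.\tag{5.2}$$

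Let $x^\varepsilon$ be the trajectory of $u+\varepsilon v$ starting at $x(\alpha)$. Since the system is affine in the control, Gronwall's lemma gives

$$\|y_v\|_\infty\le C\|v\|_1,\qquad\|x^\varepsilon-x-\varepsilon y_v\|_\infty\le C\varepsilon^2\|v\|_1^2$$

for small $|\varepsilon|$, with $C$ independent of $v$. For $v\in\mathcal V$ and small $|\varepsilon|$ we also have $h(x)+\varepsilon\langle\nu,y_v\rangle\le0$ on $J$.

If $y_v(\beta)=0$, Proposition 5.2 therefore applies with $\eta=C|\varepsilon|\|v\|_1$. Letting $\varepsilon\to0\pm$, we obtain

$$\Big|\int_J\big(\langle P,v\rangle+\langle L_x,y_v\rangle\big)dt\Big|\le C\|v\|_1.$$

Since $L_x$ is integrable along $(x,u)$, (5.2) holds on the kernel of the map $v\mapsto y_v(\beta)$. The image of $\mathcal V$ under this map is finite dimensional. Subtracting from $v$ a combination of finitely many fixed elements of $\mathcal V$, with coefficients $O(\|v\|_1)$, we get (5.2) in general.

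If $x(t_0)\in\operatorname{Int}K$, we may assume $Z=\emptyset$. Then $P$ is bounded by (5.2), and $u$ is bounded by (5.1). From now on let $x(t_0)\in\partial K$, and let $a=a(x(t))$ be bounded away from zero on $J$.

*Step 2.* Let $v^0\in L^\infty(J)$ vanish near $\alpha$, and suppose that $t\mapsto\int_\alpha^t\langle a,v^0\rangle$ vanishes near $Z$. Define $v$ by the linear feedback

$$v=v^0-\frac{a}{|a|^2}\,\langle\nu'+A^*\nu,y_v\rangle.$$

Then $\langle\nu,y_v\rangle'=\langle a,v^0\rangle$, and Gronwall's lemma gives $|v-v^0|\le C(1+|u|)\|v^0\|_1$. Thus $v\in\mathcal V$. Since $P(1+|u|)$ is integrable, (5.2) holds for $v^0$, with a larger constant.

Write $P=P^\perp+\pi a$ with $P^\perp\perp a$. Choosing $v^0\perp a$ shows that $P^\perp\in L^\infty(J)$. Next choose $v^0=\phi\,a/|a|^2$, where $\phi$ is bounded, has mean zero, and has compact support in a component $I$ of $(\alpha,\beta)\setminus Z$. This shows that the essential oscillation of $\pi$ on $I$ is at most a constant $C_1$ independent of $I$.

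*Step 3.* Let $r=h\circ x$, so that $r'=\langle\nu,f_0\rangle+\langle a,u\rangle$. By (5.1) and the boundedness of $P^\perp$,

$$\pi r'\ge c|u|^2-C(1+|u|).$$

So $u$ is bounded on the set where $\pi r'\le0$, and $|\pi|\le C_2$ there. This set contains almost every point of $Z$.

Let $I$ be a component with both ends in $Z$, so that $\int_Ir'=0$. Suppose that $|\pi|>C_1+C_2$ on a subset of $I$ of positive measure. Then $\pi$ has constant sign and $|\pi|>C_2$ a.e. on $I$. Hence $r'$ has a strict constant sign on $I$, a contradiction. So $|\pi|\le C_1+C_2$ on $I$.

There are at most two other components, and on each of them $\pi$ has finite oscillation. Thus $P\in L^\infty(J)$, and $u\in L^\infty(J)$ by (5.1).

b) Take $\alpha'=\alpha$ in Proposition 5.2. For a short interval $I\subset J$, let $\tilde u=u_I$ on $I$ and $\tilde u=u$ elsewhere. By Lemma 2.2 and (2.1), the proposition applies with $\eta=C\lambda(I)$.

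On $I$, freeze the arguments $(t,x)$ of $L$ at the left end. By (R), this and the change of trajectory produce an error of at most $C\lambda(I)$. Jensen's inequality for $L-c|u|^2$ then yields

$$\int_JL(t,\tilde x,\tilde u)\,dt\le\int_JL(t,x,u)\,dt-c\int_I|u-u_I|^2dt+C\lambda(I).$$

Therefore $\int_I|u-u_I|^2\le C\int_I(1+|u|)$. The mean $\mu$ of $|u-u_I|$ on $I$ thus satisfies $\mu^2\le C(1+|u_I|+\mu)$, so that $\mu\le C\sqrt{1+|u_I|}$. Since

$$\Big|\sqrt{1+|u|}-\sqrt{1+|u_I|}\Big|\le\frac{|u-u_I|}{\sqrt{1+|u_I|}},$$

the function $\sqrt{1+|u|}$ has bounded mean oscillation near $t_0$. By the John–Nirenberg theorem [9], if $g$ has bounded mean oscillation on an interval, then $e^{c|g|}$ is integrable there for some $c>0$. $\square$

## 6. Necessity of the Assumptions

Say that $f_1,\dots,f_m$ have *property* (N$_p$) if the infima of (1.3) over $L^p$ controls and over Lipschitz trajectories coincide for all of the following data: a drift that is locally Lipschitz in $(t,x)$, a set $K$ as in (A), a closed set $K_1$, and $\varphi,L$ satisfying (L$_p$).

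**Theorem 6.1.** *Let $f_1,\dots,f_m$ be $C^2$ and linearly independent at every point.*

a) *For $1\le p<2$, property (N$_p$) holds if and only if $m=n$.*

b) *For $2\le p<3$, property (N$_p$) holds if and only if $D_2(x)=\mathbb R^n$ for all $x$.*

*When the condition fails, there is a counterexample with $C^\infty$ drift and boundary, $L=|u|^p$, a free terminal point and both infima finite.*

*Proof.* Sufficiency is Corollary 4.2, since $\Sigma=\emptyset$ when $m=n$.

Let $k=2$ in case a) and $k=3$ in case b), and suppose that the condition fails at the origin. Choose a unit vector $\xi$ orthogonal to all $f_i(0)$ and, if $k=3$, to $D_2(0)$. We claim that there is a symmetric matrix $Q$ for which $\zeta(x)=\langle\xi,x\rangle+\frac12\langle Qx,x\rangle$ satisfies

$$|G(x)^*\nabla\zeta(x)|\le C|x|^{k-1}\quad\text{near }0.\tag{6.1}$$

For $k=2$ take $Q=0$. For $k=3$ we need $Qf_i(0)=-Df_i(0)^*\xi$ for all $i$. The vectors $f_i(0)$ are independent, and these prescriptions give

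$$\langle Qf_i(0),f_j(0)\rangle-\langle Qf_j(0),f_i(0)\rangle=\langle\xi,[f_i,f_j](0)\rangle=0.$$

So a symmetric solution exists.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Put

$$f_0(t,x)=\chi(t/\delta)\,t^{k-2}\xi,\qquad u(t)=\big(t^{-1/k}\mathbf 1_{(0,\delta]}(t),0,\dots,0\big).$$

Then $u\in L^p$. Let $x$ be its trajectory from the origin. For small $\delta$ and $t\le\delta$, (6.1) gives

$$|x(t)|\le Ct^{1-1/k},\qquad\langle f_1(0),x(t)\rangle\ge ct^{1-1/k},\qquad\zeta(x(t))\le Ct^{k-1},$$

with constants independent of $\delta$.

Let $h(x)=\zeta(x)-\Lambda\langle f_1(0),x\rangle^k$ near the origin, where $\Lambda c^k>C$. Cut off the nonlinear terms of $h$ in a small ball, so that $\nabla h$ never vanishes and $h(x)=\langle\xi,x\rangle$ for $|x|\ge1$. For small $\delta$, the trajectory $x$ stays in $K=\{h\le0\}$ on $[0,\delta]$. It is constant afterwards, so it is viable.

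A Lipschitz trajectory $y$ from the origin has a bounded control. By (6.1),

$$h(y(t))=\frac{t^{k-1}}{k-1}+O(t^k)>0$$

for small $t>0$, so $y$ is not viable.

Finally, take $K_1=\{0,-3\xi\}\times\mathbb R^n$ and $\varphi(y_0,y_1)=(1+\|u\|_p^p)|y_0|^2$. Viable Lipschitz trajectories exist, for instance with the zero control from $-3\xi$. They all start at $-3\xi$, so their cost is at least $9(1+\|u\|_p^p)$. The cost of $(x,u)$ is $\|u\|_p^p$. $\square$

In the next three examples the state is $(x,y,z)\in\mathbb R^3$, with $x'=u_1$ and $y'=u_2$, and it starts at the origin. Write $\mathcal E=\int_0^1|u|^2$ and $X=\max x$. If $x\ge0$ and $x(1)=0$, then $2X^{3/2}\le\frac32\int x^{1/2}|u_1|$, whence

$$X^3\le\frac9{16}\|u_1\|_2^2\int_0^1x\,dt.\tag{6.2}$$

**Example 6.2** (step three, no characteristic points). Minimize $\mathcal E$ for

$$z'=x+x^2u_2+(y^3-t^2)^2,\qquad K=\{x\ge0\},$$

with terminal point $(0,1,0)$. Here $[f_1,[f_1,f_2]]=2\partial_z$ and $\Sigma=\emptyset$. The inward and outward pointing conditions of [7] both hold.

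By (6.2),

$$\int x^2|u_2|\le\|u_2\|_2\Big(X^3\int x\Big)^{1/2}\le\frac38\,\mathcal E\int x.$$

So if $\mathcal E<8/3$, the condition $z(1)=0$ forces $x\equiv0$ and $y=t^{2/3}$. This trajectory is viable and costs $4/3$. Every Lipschitz competitor therefore costs at least $8/3$.

Such competitors exist. Choose a Lipschitz $y$ from $0$ to $1$ with $y'=-1$ on an interval, and a nonzero Lipschitz bump $b\ge0$ supported in the interior of that interval. For $x=sb$ we get

$$z(1)=s\int b-s^2\int b^2+\int(y^3-t^2)^2,$$

which vanishes for some $s>0$.

**Example 6.3** (a corner). The system with $z'=xu_2+(y^3-t^2)^2$ has step two. Let $K$ be the convex wedge $\{0\le x\le-z\}$. Along a viable trajectory, $(-z)'\le(-z)|u_2|$, so $z\equiv x\equiv0$ and $y=t^{2/3}$. This trajectory has an $L^2$ control, and no viable trajectory from the origin is Lipschitz.

**Example 6.4** (a strictly abnormal minimizer). Let

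$$z'=x(1+u_2)+y^2,\qquad K=\{x\ge0\},\qquad L=|u|^2+y,$$

with terminal point $0$. Then (S) and (R) hold, and $\Sigma=\emptyset$. From $z(1)=0$, the inequality $-(1+s)\le(s^2-1)/2$ and (6.2), we get for $\mathcal E>0$

$$\int y^2\le\frac12\Big(X\mathcal E-\frac{X^3}{\mathcal E}\Big)\le\frac{\mathcal E^2}4.$$

So the cost is at least $\mathcal E/2$, and $u=0$ is optimal. In a normal maximum principle, the $y$-component $q_y$ of the costate would satisfy $q_y'=1$ by the adjoint equation and $q_y=0$ by the maximum condition. Hence there is no normal multiplier.

**Example 6.5** (no gap, but no Lipschitz minimizer). Let $y\in\mathbb R^2\simeq\mathbb C$ and $y\wedge u=y_1u_2-y_2u_1$. Minimize $\|u\|_2^2$ for

$$y'=u,\qquad z'=2t-y\wedge u,\qquad z\le0,\qquad(y,z)(0)=0,$$

with a free terminal point. The system has step two, and the origin is characteristic. Viability means that

$$\mathcal A(t):=\int_0^ty\wedge y'\ge t^2\quad\text{for all }t.$$

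The spiral $\sqrt2\,te^{i\log t}$ is viable. A minimizer exists, since $\mathcal A(t)$ is sequentially continuous for the weak $L^2$ convergence of controls. By Corollary 4.2 there is no Lavrentieff phenomenon. We show that no optimal control is bounded.

Suppose that $u$ is optimal and $|u|\le M$. Let $t_k=2^{-k}$, let $m_k$ be the mean of $u$ on $[0,t_k]$, and put $v_k=(m_k-u)\mathbf 1_{[0,t_k]}$ and $V_k(t)=\int_0^tv_k$. On $[0,t_k]$ we have $y\wedge u=-t\,m_k\wedge v_k-V_k\wedge u$. Hence $t_k^2\le2Mt_k\|v_k\|_1$, and

$$\int_0^1\langle u,v_k\rangle=-\|v_k\|_2^2\le-\frac{t_k}{4M^2}.$$

Fix $N$, and let $v=\sum_{k=1}^Nv_k/t_k$, with primitive $V$. Then $v$ is bounded, $|v(t)|\le4M/t$ and $|V|\le4M$. Put $\delta=18M^2\varepsilon$. For small $\varepsilon>0$, the function $\mathcal A_\varepsilon$ associated with $y+\varepsilon V$ therefore satisfies

$$\mathcal A_\varepsilon(s)\ge s(s-\delta/2)\qquad\text{and}\qquad\mathcal A_\varepsilon(s)\ge s^2/4.$$

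Let $s(t)=\min\{2t,\ t+\delta(1-t)\}$. We claim that $\mathcal A_\varepsilon(s(t))\ge(1-\delta)t^2$. Where $s(t)=2t$, this follows from the second inequality. Elsewhere it follows from the first, because $s-\delta/2\ge t$ for $t\le1/2$ and $s-\delta/2\ge(1-\delta)t$ for $t\ge1/2$.

Thus $(1-\delta)^{-1/2}(y+\varepsilon V)\circ s$ is viable. Its cost is at most

$$\frac{\|u+\varepsilon v\|_2^2+2\delta(M+1)^2}{1-\delta}\le\|u\|_2^2+\varepsilon\Big(C(M)-\frac N{2M^2}\Big)+O(\varepsilon^2),$$

where $C(M)$ does not depend on $N$. For large $N$ this contradicts optimality.

**Remark 6.6.** In Example 6.5 replace $2t$ by $\sqrt t$. Then $y=t^{3/4}e^{i\log t}$ is viable with an $L^2$ control. No Lipschitz trajectory is viable, since it would have $\mathcal A(t)=O(t^2)$. So the Lipschitz dependence on time in (3.1) cannot be weakened to continuity.

## 7. Construction of Inward Pointing Families

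*Proof of Lemma 3.1.* Let $x_*=x(t_*)$ and $a_*=a(x_*)$. Using a fixed linear right inverse, write

$$w^+-w^-=G(x_*)b+\sum_{i<j}c_{ij}[f_i,f_j](x_*),$$

where $b\in\mathbb R^m$ and $c_{ij}\in\mathbb R$ depend linearly on $w^+-w^-$.

In each coordinate plane $\Pi_{ij}$ of $\mathbb R^m$, fix a unit vector $e_{ij}$ such that the projection of $a_*$ on $\Pi_{ij}$ is a nonpositive multiple of $e_{ij}$. The circle in $\Pi_{ij}$ with center $re_{ij}$ and radius $r$ passes through $0$ and lies in the half-space $\{\langle a_*,\cdot\rangle\le0\}$.

Divide $[0,1]$ into $N$ equal intervals, and divide each of them into equal slots, one for each pair $i<j$. In the slot $(i,j)$, let $\Gamma$ travel once around such a circle at constant speed, from $0$ to $0$, enclosing the signed area $c_{ij}/N$. If $m=1$, let $\Gamma=0$. Then

$$\Gamma(0)=\Gamma(1)=0,\qquad\langle a_*,\Gamma\rangle\le0,\qquad|\Gamma|\le C/\sqrt N,\qquad|\Gamma'|\le C\sqrt N,$$

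and $\Gamma'$ depends continuously on $(c_{ij})$ in $L^\infty$.

With $\sigma=(t-t_*)/\eta$, let $v$ be the derivative of

$$V(t)=\eta\,\Gamma(\sigma)+\eta^2\sigma b.$$

For fixed $N$, this gives i).

Apply Lemma 2.1 to $x$ and $z$ on $[t_*,t]$. A subscript $N$ marks the constants that may depend on $N$. We have

$$\delta\le C\eta^2,\qquad\lambda\le C\eta,\qquad\rho\le C\big(\eta/\sq N+\eta^2\big),\qquad\ell\le C_N\eta,$$

where $\sq N$ stands for $\sqrt N$. Also $S_{ij}(t)=\eta^2(\sigma c_{ij}+O(1/N))+O_N(\eta^3)$. Put $w(\sigma)=(1-\sigma)w^-+\sigma w^+\in W$. It follows that

$$\big|z(t)-x(t)-\eta G(x_*)\Gamma(\sigma)-\eta^2w(\sigma)\big|\le C\eta^2/\sqrt N+C_N\eta^3.$$

Since $h(x(t))\le0$ and $\langle a_*,\Gamma\rangle\le0$, we also have

$$h(z(t))\le\eta^2\langle\nabla h(x_*),w(\sigma)\rangle+C\eta^2/\sqrt N+C_N\eta^3.$$

Choose $N$ large and then $\eta_0$ small. The first estimate at $\sigma=1$ gives iii). If $x_*\in\partial K$, then $\max_{w\in W}\langle\nabla h(x_*),w\rangle<0$, and the second estimate gives ii). If $x_*\in\operatorname{Int}K$, then ii) holds for small $\eta$ by continuity. $\square$

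Lemma 3.1 requires a deviation that already points strictly inward. The next lemma creates one, and it is the only place where admissibility is used. To simplify the notation, let $s_0=0$ and $x_0=x(0)$.

**Lemma 7.1.** *Assume (B), and let the time $0$ be admissible. There is $C>0$ such that, for small $\eta$ and $\tau=\tau(\eta)$, some trajectory $z$ on $[0,\tau]$ with $z(0)=x_0$ has the following properties. Its control is bounded by $C\eta/\tau$, it satisfies Proposition 3.3 i) on $[0,\tau]$, and $|z(\tau)-x(\tau)|\le C\eta^2$. If $x_0\in\partial K$, then also*

$$\langle\nabla h(x_0),z(\tau)-x(\tau)\rangle\le-\eta^2.$$

*Proof.* Put $\sigma=t/\tau$. Let $y$ be the trajectory from $x_0$ with the constant control $u_{[0,\tau]}$. Then $1+|u_{[0,\tau]}|\le\eta/\tau$, and $y(\tau)=x(\tau)+O(\eta^2)$ by Lemma 2.2. If $x_0\in\operatorname{Int}K$, take $z=y$.

Otherwise, $z$ will have the control $u_{[0,\tau]}+V'$, where $V$ depends on a large parameter $D$. The constants $C$ below do not depend on $D$.

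CASE 1: $a_*=a(x_0)\ne0$. The function $h\circ y$ is Lipschitz with constant $C\eta/\tau$. It vanishes at $0$ and is at most $C\eta^2$ at $\tau$. Hence

$$h(y(t))\le C_1\big(\eta\min\{\sigma,1-\sigma\}+\eta^2\sigma\big).$$

Take

$$V(t)=-\big(C_1\eta\min\{\sigma,1-\sigma\}+D\eta^2\sigma\big)\frac{a_*}{|a_*|^2}.$$

Apply Lemma 2.1 to $y$ and $z$ on $[0,t]$. We have $S_{ij}=0$ and, if $D\eta\le1$, also $\rho,\lambda,\ell\le C\eta\sigma$. Thus

$$h(z(t))\le(C-D)\eta^2\sigma,\qquad\Big|z(\tau)-x(\tau)+D\eta^2\,\frac{G(x_0)a_*}{|a_*|^2}\Big|\le C\eta^2.$$

Since $\langle\nabla h(x_0),G(x_0)a_*\rangle=|a_*|^2$, a large $D$ gives the result.

CASE 2: $x_0\in\Sigma$. By (3.1), $u\in L^2$ and $f_0$ is locally Lipschitz in $(t,x)$. Let $d=\langle\nabla h(x_0),f_0(0,x_0)\rangle$. Since $a(x_0)=0$, every trajectory $\tilde x$ from $x_0$, with control $\tilde u$, satisfies

$$|h(\tilde x(t))-d\,t|\le C\Big(\int_0^t(1+|\tilde u|)\Big)^2.\tag{7.1}$$

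For the viable pair $(x,u)$, the right-hand side is $o(t)$ by the Cauchy–Schwarz inequality. Therefore $d\le0$. Applying (7.1) to $y$, we get $h(y(t))\le C\eta^2\sigma^2$.

By (B), there is an ordered pair $(i,j)$ with $\kappa_0:=-\langle\nabla h(x_0),[f_i,f_j](x_0)\rangle>0$. Define $V$ in the corresponding coordinate plane by

$$\big(V_i(t),V_j(t)\big)=\eta\,\sigma(1-\sigma)\big(\cos(D\log\sigma),\,\sin(D\log\sigma)\big).$$

Then $V(\tau)=0$, $|V|\le\eta\sigma$, $|V'|\le(1+D)\eta/\tau$, and

$$S_{ij}(t)=\frac{D\eta^2}2\int_0^\sigma s(1-s)^2\,ds\ge\frac{D\eta^2\sigma^2}{24},$$

with equality at $\sigma=1$. If $(2+D)^2\eta\le1$, Lemma 2.1 on $[0,t]$ yields

$$h(z(t))\le\Big(C-\frac{\kappa_0D}{24}\Big)\eta^2\sigma^2,\qquad\Big|z(\tau)-x(\tau)-\frac{D\eta^2}{24}[f_i,f_j](x_0)\Big|\le C\eta^2.$$

Again a large $D$ gives the result. $\square$

*Proof of Proposition 3.3.* Start with the trajectory of Lemma 7.1, and continue with the control $u$. Write $\Delta=x_\eta-x$. Choose a Lebesgue point $t_1>s_0$ close to $s_0$. If $x(s_0)\in\operatorname{Int}K$, we require $x([s_0,t_1])\subset\operatorname{Int}K$. Otherwise we require

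$$\langle\nabla h(x(t)),\Delta(t)\rangle\le-\eta^2/2\quad\text{on }[s_0+\tau,t_1]$$

for all small $\eta$, which is possible by (2.1).

By (B) and compactness, there is $\kappa>0$ with the following property. Whenever $h(x(t))\ge-2\kappa$, some unit vector $e(t)\in D_2(x(t))$ satisfies

$$\langle\nabla h(x(t)),e(t)\rangle\le-2\kappa.$$

Choose Lebesgue points $t_1<\dots<t_N<s_1$, and set $t_{N+1}=s_1$. Take them so close together that, on each $[t_k,t_{k+1}]$, the oscillation of $h\circ x$ is at most $\kappa$, and (2.1) holds with $C\lambda([t_k,t_{k+1}])\le\kappa/2$.

We proceed by induction. Suppose that $x_\eta$ is defined up to $t_k$, and that $w^-=\eta^{-2}\Delta(t_k)$ lies in a compact convex set $W_k\subset\operatorname{Int}C_K(x(t_k))$ independent of $\eta$. This is true for $k=1$.

If $h(x(t_k))<-2\kappa$, keep the control $u$ on $[t_k,t_{k+1}]$. There $h(x)<-\kappa$ and $\Delta=O(\eta^2)$, so $x_\eta$ stays in $\operatorname{Int}K$ for small $\eta$.

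Otherwise apply Lemma 3.1 at $t_k$, with

$$\gamma=1,\qquad W=W_k+[0,D]\,e(t_k),\qquad w^+=w^-+De(t_k),$$

and then use the control $u$ on $[t_k+\eta,t_{k+1}]$. By (2.1), on this interval $\Delta=O(\eta^2)$ and, for small $\eta$,

$$\eta^{-2}\langle\nabla h(x(t)),\Delta(t)\rangle\le-\kappa D+C_k,$$

where $C_k$ depends on $W_k$ but not on $D$. Fix $D$ so that the right-hand side is at most $-1$. Then

$$h(x_\eta(t))\le-\eta^2+O(\eta^4)<0.$$

In both cases the induction hypothesis holds at $t_{k+1}$. After $N$ steps we obtain a family on $[s_0,s_1]$ that satisfies i), ii) and iii), for a sufficiently small $c$ and a sufficiently large $C$. $\square$
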